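# Decision-Making Under Complete Uncertainty: Greedy Is Asymptotically Minimax Only Up to Six Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker sees $m$ ratings for each of $n_d$ products, on a scale with $n_r$ levels, and selects one product. Nature chooses the rating distributions. Atanasov, Mallmann-Trenn and Seven showed that the greedy strategy, which selects the highest average, attains the minimax regret up to a universal constant factor. We determine the exact leading constant of greedy's worst-case regret for every $n_d$ and $n_r$. The formula holds uniformly as $\log(n_d)/m\to0$. It shows that, for fixed $n_d$ and $n_r$, greedy is asymptotically minimax if and only if $n_r=2$ or $n_d\le6$. From seven products on, Nature gives the best product the least possible variance and the other products the greatest. Greedy is then beaten in the worst case by a strategy that first replaces every rating with a coin flip. As $n_d\to\infty$ the relative loss vanishes again, whatever $m$ and $n_r$ are.

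## 1 Introduction

Fifteen restaurants each have the same large number of reviews on a five-star scale, and you book the one with the best average. Could another rule guarantee a noticeably smaller regret?

Atanasov, Mallmann-Trenn and Seven [1] model this choice as a game between a decision-maker (DM) and Nature. Their main theorem says that, for $m\ge\frac3{64}\log n_d$, both greedy's worst-case regret and the minimax regret are of order $(n_r-1)\sqrt{\log(n_d)/m}$. For $n_d\ge3$ their constants are $\sqrt3/64$ and $\sqrt2$, which differ by a factor above 50.

We replace both constants by exact ones. With fifteen restaurants, greedy's worst-case regret exceeds the optimum by more than 10% for all large $m$. With six or fewer, the relative excess tends to zero.

### 1.1 Results Overview

First, we solve Nature's problem against greedy in the Gaussian limit of the game, where Nature chooses the means and the variances. The worst case has equally bad inferior products, all of maximal variance (Proposition 2).

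Second, we find the worst variance for the best product. It switches from the largest feasible value to the smallest between six and seven products (Proposition 3).

Third, we give finite-sample bounds that match as $n_d\to\infty$, with no condition on $m$ (Proposition 4). These use standard tools, and their role is to make the main result uniform in $n_d$.

Together these results give greedy's worst-case regret to first order whenever $n_d+m\to\infty$ (Theorem 1).

### 1.2 Related Work

In treatment choice, greedy is called the empirical success rule. Manski and Tetenov [9] give finite-sample upper bounds on its worst-case regret, including $(n_r-1)\sqrt{\log(n_d)/m}$. Bubeck, Munos and Stoltz [3] obtain the same order. Mahdian, Mao and Wang [8] show that greedy is within a constant factor of optimal under symmetric additive noise. These results do not identify the leading constant.

Schlag [14] and Stoye [16] found an exactly minimax rule for two treatments, which randomly rounds each outcome to an endpoint and then acts greedily. Chen and Guggenberger [4] extended it to any number of treatments. Hence greedy itself is exactly minimax when $n_r=2$. We use their rounding device. For two treatments, Hirano and Porter [5] established greedy's local asymptotic optimality. Our new cases are those with $n_d\ge3$ and $n_r\ge3$.

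For normal populations with a common variance, the optimality of greedy goes back to Bahadur [2]. The configuration with one good and several equally bad populations appears in Somerville [15]. Our minimax constant is the regret in that classical configuration, and it serves here as the benchmark.

For given unequal variances, Masten [10] and Joo [7] show that greedy can fail to be minimax, in Joo's analysis already with three options. This does not decide our question, because here Nature also chooses the variances. Indeed, we find no first-order loss with three to six products.

Nature's problem against greedy resembles monopoly pricing, with value gaps as prices. Johnson and Myatt [6] observed that a monopolist often prefers extreme dispersion of valuations. Proposition 3 is a statement of that kind, although its proof does not use their results.

## 2 The Model

We use the equal-observations model of [1]. The products form a set $D$ of size $n_d\ge2$, and the ratings are $R=\{1,\dots,n_r\}$ with $n_r\ge2$.

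### 2.1 States and Observations

A *state* $S$ assigns to each product $d$ a distribution on $R$, with mean $V_S(d)$. Each product receives $m\ge1$ ratings from its distribution, and all ratings are independent. The *observation matrix* $B$ records their counts, and $V_B(d)$ is the observed average of product $d$.

### 2.2 Strategies and Regret

A *strategy* $\sigma$ maps $B$ to a possibly random product $\hat d$. Its regret, its worst-case regret and the minimax regret are
$$\bar\gamma(\sigma,S)=\max_dV_S(d)-\mathbb E\,V_S(\hat d),\qquad \gamma(\sigma)=\max_S\bar\gamma(\sigma,S),\qquad \gamma^*=\inf_\sigma\gamma(\sigma).$$

## 3 Strategies for the Decision Maker

The *greedy strategy* $\sigma_g$ picks a uniformly random maximizer of $V_B$.

The *rounded strategy* of [4, 14, 16] independently replaces each rating $r$ by $n_r$ with probability $(r-1)/(n_r-1)$, and by $1$ otherwise. It then acts greedily. Rounding preserves means. So $\gamma^*$ is at most greedy's largest regret over states supported on $\{1,n_r\}$.

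## 4 Results: Equal Number of Observations

We state the theorem and three propositions, and then give the proofs. Logarithms are natural. The standard normal density and distribution function are $\phi$ and $\Phi$.

Let $M_k$ have distribution function $\Phi^k$, and let $Z$ be an independent standard normal. For $s,\tau\ge0$ define
$$g_k(s,\tau)=\max_{a\ge0}\;a\,\mathbb P[\tau M_k+sZ>a],\qquad g_k(s)=g_k(s,1).$$
This function is continuous and homogeneous of degree one in $(s,\tau)$, and nondecreasing in $k$.

Put $k=n_d-1$. Let $h=0$ if $n_r$ is odd, and $h=1/(n_r-1)$ if $n_r$ is even. Define
$$c(n_d)=g_k(1),\qquad 
C(n_d,n_r)=\begin{cases}g_k(1),& n_d\le6,\\[2pt] \displaystyle\max_{0\le t\le h^2}g_k\big(\sqrt{h^2-t},\sqrt{1-t}\big),& n_d\ge7.\end{cases}$$
For odd $n_r$ and $n_d\ge7$, this reads $C(n_d,n_r)=\max_{a\ge0}a\,(1-\Phi(a)^{n_d-1})$.

Finally, with $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence, let
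$$\Psi(\alpha)=\max\{p-q:\ 0\le q\le p\le1,\ \mathrm{kl}(p,q)\le\alpha\}.$$

**Theorem 1 (Greedy's sharp worst-case regret).** *Consider any sequence of triples $(n_d,n_r,m)$.*

*(a) If $\log(n_d)/m\to0$, then*
$$\gamma(\sigma_g)=(1+o(1))\,C(n_d,n_r)\frac{n_r-1}{2\sqrt m},\qquad \gamma^*=(1+o(1))\,c(n_d)\frac{n_r-1}{2\sqrt m}.$$

*(b) $C(n_d,n_r)=c(n_d)$ if $n_r=2$ or $n_d\le6$. In every other case $C(n_d,n_r)>c(n_d)$.*

*(c) If $n_d\to\infty$, then both $\gamma(\sigma_g)$ and $\gamma^*$ equal $(1+o(1))(n_r-1)\Psi(\log(n_d)/m)$.*

*In particular, for fixed $n_d$ and $n_r$, we have $\gamma(\sigma_g)/\gamma^*\to1$ as $m\to\infty$ if and only if $n_r=2$ or $n_d\le6$.*

The proof uses a *Gaussian game* with products $0,1,\dots,k$. Nature chooses gaps $\Delta_d\ge0$, with $\Delta_0=0$, and standard deviations $\tau_d\in[0,1]$. Product $d$ has score $Y_d=\tau_dZ_d-\Delta_d$, where the $Z_d$ are independent standard normals. Greedy selects a product $\hat d$ with the highest score, and its regret is $\rho(\Delta,\tau)=\mathbb E\,\Delta_{\hat d}$.

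Almost surely, all products with the highest score have the same gap. Also $\mathbb P[\hat d=d]\le e^{-\Delta_d^2/4}$. By dominated convergence, $\rho$ is continuous on $[0,\infty]^k\times[0,1]^{k+1}$, where a product with infinite gap is deleted.

**Proposition 2 (The inferior products).** *In the Gaussian game, $\rho(\Delta,\tau)\le g_k(\tau_0)$. Equality holds for $\tau_1=\dots=\tau_k=1$ and a suitable common gap.*

**Proof idea.** Once the gap of an inferior product is optimal, raising its variance raises the regret. When all inferior variances are equal, a coupling replaces the gaps by a single one.

**Proposition 3 (The best product).** *If $k\le5$, then $g_k(s)\le g_k(1)$ for all $s\in[0,1]$. If $k\ge6$ and $0\le s_0\le\frac13$, then $s_0$ is the unique maximizer of $g_k$ on $[s_0,1]$.*

**Proof idea.** The variable $M_k+sZ$ is skewed to the right, which forces any interior maximum to be at most $\mathbb E M_k/2$. Concavity in $\log k$ reduces the remaining comparisons to five one-dimensional quadratures, which we evaluate with error bounds.

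**Proposition 4 (Finite-sample bounds).** *Let $\alpha=\log(n_d)/m$. For all $n_d,n_r,m$ and all $\varepsilon\in(0,1)$,*
$$\Big(1-\varepsilon-\frac{8}{\varepsilon^4\log n_d}-n_d^{-\varepsilon/2}\Big)\Psi(\alpha)\le\frac{\gamma^*}{n_r-1}\le\frac{\gamma(\sigma_g)}{n_r-1}\le\Psi(\alpha)\le\sqrt{\frac\alpha2}.$$

**Proof idea.** The upper bound is the usual exponential-moment bound on selection bias, as in Russo and Zou [12]. The lower bound replaces Fano's inequality by the change-of-measure argument used for strong converses in information theory.

### 4.1 The inferior products

Write $L=-\log\Phi$ and $\lambda=\phi/\Phi=-L'$.

**Lemma 5 (Normal tail facts).**

1. *$\lambda'=-\lambda(x+\lambda)\in(-1,0)$ and $\lambda''>0$. In particular, $x+\lambda(x)$ is increasing.*
2. *$\lambda(x)/x$ is strictly decreasing on $(-\infty,0)$ and on $(0,\infty)$.*
3. *$(x+\lambda)L\le\lambda$. Equivalently, $L$ is log-concave.*

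*Proof.* The inequalities in item 1 are due to Sampford [13]. Item 2 follows from
$$\lambda-x\lambda'=\lambda\,(1+x^2+x\lambda)=\lambda\,\mathbb E[(x-Z)^2\mid Z<x]>0.$$
For item 3, $\lambda(x)=\int_x^\infty\lambda(t)(t+\lambda(t))\,dt\ge(x+\lambda(x))L(x)$. ∎

**Lemma 6 (Variance helps Nature at an optimal gap).** *Suppose that all gaps are finite and all $\tau_e>0$, and let $d\ge1$. If $\Delta_d=0$, then $\partial\rho/\partial\Delta_d>0$. If $\partial\rho/\partial\Delta_d=0$, then $\partial\rho/\partial\tau_d>0$.*

*Proof.* Sums and products below run over $e\ne d$, including $e=0$. Put
$$F_e(y)=\Phi\Big(\frac{y+\Delta_e}{\tau_e}\Big),\quad \lambda_e=\frac{F_e'}{F_e},\quad G=\prod F_e,\quad \Lambda=\sum\lambda_e,\quad \psi=\sum(\Delta_d-\Delta_e)\lambda_e .$$
Given $Y_d=y$, the expected regret is $\Delta_dG(y)+\int_y^\infty G\sum\Delta_e\lambda_e$. Its derivative in $y$ is the bounded function $G\psi$.

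Let $N=\tau_dZ_d$ and $P=\mathbb P[\hat d=d]>0$. A star denotes conditioning on $\hat d=d$, and $\lambda_e,\Lambda,\psi$ are evaluated at $Y_d$. Then
$$\frac{\partial\rho}{\partial\Delta_d}=P\,(1-\mathbb E_*\psi),\qquad \frac{\partial\rho}{\partial\tau_d}=\frac P{\tau_d}\,\mathbb E_*[N\psi].\tag{1}$$
If $\Delta_d=0$, then $\psi\le0$, which proves the first claim.

Let $\bar N=\mathbb E_*N$ and $v=\operatorname{Var}_*N$. The conditional density of $N$ at $u$ is proportional to $e^{-u^2/(2\tau_d^2)}G(u-\Delta_d)$. Integration by parts gives
$$\mathbb E_*\Lambda=\bar N/\tau_d^2,\qquad \operatorname{Cov}_*(N,\Lambda)=v/\tau_d^2-1.\tag{2}$$

For real numbers $z\ne z'$,
$$(z-z')\big(z\lambda(z')-z'\lambda(z)\big)>0.$$
This is immediate if $zz'\le0$, and otherwise it follows from Lemma 5(2). Take for $z,z'$ two independent copies of $(Y_d+\Delta_e)/\tau_e$ under the conditional law. Taking expectations gives
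$$\operatorname{Var}_*(z)\,\mathbb E_*\lambda(z)-\mathbb E_*z\cdot\operatorname{Cov}_*(z,\lambda(z))>0.$$
Since $\tau_ez=N-(\Delta_d-\Delta_e)$, this says
$$v\,\mathbb E_*\lambda_e-\big(\bar N-(\Delta_d-\Delta_e)\big)\operatorname{Cov}_*(N,\lambda_e)>0.$$
Sum over $e$ and apply (2). The terms containing $v$ cancel, leaving $\bar N+\operatorname{Cov}_*(N,\psi)>0$. When $\mathbb E_*\psi=1$, the left side is $\mathbb E_*[N\psi]$. The second claim follows from (1). ∎

**Lemma 7 (A common gap is worst).** *If $\tau_0=s>0$, and $\tau_d=1$ and $0<\Delta_d<\infty$ for all $d\ge1$, then $\rho\le g_k(s)$.*

*Proof.* Sums run over $d=1,\dots,k$. Define $\delta(y)$ by
$$kL(y+\delta(y))=\sum L(y+\Delta_d).\tag{3}$$
It lies between the smallest and the largest of $\Delta_1,\dots,\Delta_k$. The map $z(y)=y+\delta(y)$ is an increasing bijection of $\mathbb R$. The variable $Y=\max_{d\ge1}Y_d$ has distribution function $H(y)=\Phi(z(y))^k$, so $z(Y)$ is distributed as $M_k$.

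Convexity of $L$ gives $L(y+\delta)\ge L(y+\Delta_d)+\lambda(y+\Delta_d)(\Delta_d-\delta)$. Summing and using (3), we get $\sum(\Delta_d-\delta)\lambda(y+\Delta_d)\le0$. With $u(z,a)=a\,\Phi((z-a)/s)$, it follows that
$$\rho=\int\Phi(y/s)H(y)\sum\Delta_d\lambda(y+\Delta_d)\,dy\le\mathbb E\,u\big(z(Y),\delta(Y)\big).\tag{4}$$

Next, $\delta$ is nonincreasing. The derivative of $\lambda\circ L^{-1}$ at the point $L(x)$ is $x+\lambda(x)$, so $\lambda\circ L^{-1}$ is concave. Differentiating (3) and applying Jensen's inequality gives
$$k\lambda(y+\delta)(1+\delta')=\sum\lambda(y+\Delta_d)\le k\lambda(y+\delta).$$

For fixed $z$, the function $u(z,\cdot)$ is strictly log-concave on $(0,\infty)$. Its maximizer $a^*(z)$ solves $a\lambda((z-a)/s)=s$, so it increases continuously from $0$ to $\infty$. Hence there is a point $y_0$ with $\delta(y_0)=a^*(z(y_0))$. Call this value $a_0$.

For every $y$, the number $a_0$ lies between $\delta(y)$ and $a^*(z(y))$. Therefore $u(z(y),\delta(y))\le u(z(y),a_0)$. By (4), $\rho\le\mathbb E\,u(M_k,a_0)\le g_k(s)$. ∎

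*Proof of Proposition 2.* By continuity we may assume that all $\tau_d\ge\varepsilon$ for some $\varepsilon>0$. Fix $\tau_0$, and maximize $\rho$ over the compact set $[0,\infty]^k\times[\varepsilon,1]^k$. Delete the products whose gaps are infinite at the maximizer. The maximum is positive, so some number $j\ge1$ of products $d\ge1$ remain.

By Lemma 6, each remaining gap is positive and hence stationary. By the same lemma, each remaining $\tau_d$ with $d\ge1$ equals $1$. Lemma 7 gives $\rho\le g_j(\tau_0)\le g_k(\tau_0)$. The equality case is the definition of $g_k$. ∎

### 4.2 The best product

Let $\mu_k=\mathbb EM_k$, and let $f_k=k\phi\Phi^{k-1}$ be the density of $M_k$. The function $(\log f_k)'=-x+(k-1)\lambda(x)$ is convex and has derivative at most $-1$. The mode $x_k\ge0$ of $M_k$ therefore is the unique solution of $x_k=(k-1)\lambda(x_k)$.

For $s>0$, let $f$ be the density of $M_k+sZ$, and let $\bar F(x)=\mathbb P[M_k+sZ>x]$. Differentiation and Gaussian integration by parts give
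$$\partial_s\bar F(x)=-\mathbb E[Zf_k(x+sZ)]=-sf'(x).\tag{5}$$

**Lemma 8 (Skewness).** *The density $f$ is strictly log-concave. Its mode $x_*$ and the probability $q=\bar F(x_*)$ satisfy*
$$x_*\ge x_k,\qquad \frac12\le q\le1-\frac1e,\qquad \mu_k-x_*\ge\frac{2(2q-1)}{\pi f(x_*)}.$$

*Proof.* Let $\ell=\log f$. We first show that $\ell''<0$ and $\ell'''\ge0$.

Condition on $M_k+sZ=x$. Let $T$ be $M_k$ minus its conditional mean, and let $v$ and $\kappa$ be the second and third conditional moments of $T$. Differentiating the convolution gives
$$\ell''(x)=(v-s^2)/s^4,\qquad \ell'''(x)=\kappa/s^6.$$
Let $A$ be minus the logarithmic derivative of the conditional density of $T$. It is concave, with $A'\ge1+s^{-2}$. Integration by parts gives
$$\mathbb EA(T)=0,\qquad \mathbb E[TA(T)]=1,\qquad \mathbb E[T^2A(T)]=0.$$
The middle identity implies $v\le(1+s^{-2})^{-1}<s^2$, so $\ell''<0$.

The polynomial $Q(t)=t^2-(\kappa/v)t-v$ has two real roots, and $Q(T)$ is orthogonal to every affine function of $T$. Subtract from $A$ its secant through these roots. By concavity, the product of this difference with $Q$ is nonpositive. Thus $-\kappa/v=\mathbb E[A(T)Q(T)]\le0$, so $\ell'''\ge0$.

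Convexity of $\ell'$ gives $\ell'(x_*+t)+\ell'(x_*-t)\ge0$. Hence $f(x_*+t)\ge f(x_*-t)$ for $t\ge0$, and $q\ge\frac12$.

The same reflection inequality holds for $f_k$ around $x_k$. By (5), $f'(x_k)\ge0$, and $\bar F(x_k)$ is nonincreasing in $s$. So $x_*\ge x_k$ and
$$q\le\bar F(x_k)\le1-e^{-kL(x_k)}\le1-1/e.$$
The last step uses $k\lambda(x_k)=x_k+\lambda(x_k)$ and Lemma 5(3).

Finally, for $t>0$ put $u_\pm(t)=f(x_*\pm t)/f(x_*)$. Then
$$t^{-2}\log u_\pm(t)=\int_0^1(1-\theta)\,\ell''(x_*\pm\theta t)\,d\theta,$$
which is nondecreasing in $t$ for $u_+$ and nonincreasing for $u_-$. Choose $b$ so that $e^{-t^2/(2b^2)}$ and $u_+$ have the same integral $q/f(x_*)$ over $(0,\infty)$. The difference $u_+-e^{-t^2/(2b^2)}$ is first nonpositive and then nonnegative. Hence
$$\int_0^\infty tu_+(t)\,dt\ge b^2=\frac{2q^2}{\pi f(x_*)^2}.$$
In the same way, $\int_0^\infty tu_-(t)\,dt\le2(1-q)^2/(\pi f(x_*)^2)$. Subtracting and multiplying by $f(x_*)$ gives the last claim. ∎

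The next lemma allows $k\ge1$ to be real.

**Lemma 9 (Dependence on $k$).** *For $s\ge0$, the probability $\mathbb P[M_k+sZ>a]$ is jointly log-concave in $(a,\log k)$. Both $\log g_k(s)$ and $\mu_k$ are concave in $\log k$, and $\operatorname{Var}M_k$ is nonincreasing.*

*Proof.* We have $1-\Phi(x)^k=\chi(\log k+\log L(x))$, where $\chi(t)=1-\exp(-e^t)$ is increasing and log-concave. By Lemma 5(3), this is jointly log-concave in $(x,\log k)$.

Marginals of log-concave functions are log-concave, by Prékopa's theorem [11]. Applying this to $(1-\Phi(a-sz)^k)\phi(z)$ proves the first claim. Multiplying by $a$ and maximizing over $a$ preserves log-concavity.

The variable $E=kL(M_k)$ is standard exponential. So $M_k=\zeta(\log k-\log E)$, where $\zeta$ is the inverse of $-\log L$ and is increasing and concave. This gives concavity of $\mu_k$. It also shows that, for fixed independent exponentials, the distance between two copies of $M_k$ is nonincreasing in $k$. This gives the claim about the variance. ∎

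We use the following values from Teichroew's tables [17], with the means rounded to five decimals:
$$(\mu_1,\dots,\mu_7)=(0,\ 0.56419,\ 0.84628,\ 1.02938,\ 1.16296,\ 1.26721,\ 1.35218),\qquad \operatorname{Var}M_{20}<0.276.\tag{6}$$

**Lemma 10 (Maximizers above the left endpoint).** *Let $0\le s_0<s\le1$, and suppose that $s$ maximizes $g_k$ on $[s_0,1]$. Then $k\le24$. If moreover $s<1$, then $g_k(s)\le\mu_k/2$.*

*Proof.* Let $a$ attain $g_k(s)$. Stationarity in $a$ gives $af(a)=\bar F(a)$. Optimality in $s$ and (5) give $a\ge x_*$, with equality if $s<1$. The hazard rate $f/\bar F$ is increasing by log-concavity, so
$$x_*f(x_*)\le q\le1-1/e<2/\pi.\tag{7}$$
By Lemma 8 and (7), $\mu_k-x_*\ge(2q-1)x_*$, that is, $qx_*\le\mu_k/2$. If $s<1$, then $g_k(s)=qx_*$, which proves the second claim.

Now suppose that $k\ge25$. Convolution cannot raise the maximum of a density. So $f(x_*)$ is at least the density of $M_k+Z$ at $\mu_k$. By Jensen's inequality, Lemma 9 and (6),
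$$f(x_*)\ge\mathbb E\,\phi(M_k-\mu_k)\ge\phi(0)e^{-0.138}>0.3475.$$
Then (7) gives $x_k\le x_*<1.82$. But $(k-1)\lambda(1.82)>24\,\phi(1.82)>1.82$, so $x_k>1.82$. This is a contradiction. ∎

The remaining numerical input is proved in Appendix A.

**Lemma 11 (Numerical bounds).**

1. *$g_1(1)>0.24$, $\ g_5(1)>0.585$, $\ 0.6327<g_6(1)<0.634$, and $g_7(1)<0.6727$.*
2. *$g_6(\frac13)>0.635$ and $g_{24}(\frac13)>1.131$.*
3. *$g_k(0)<0.58\,(k/5)^{0.62}$ for $1\le k\le5$.*

*Proof of Proposition 3.* First let $k\le5$. The inequality
$$g_k(1)>0.585\,(k/5)^{0.56}$$
holds at $k=1$ and $k=5$ by Lemma 11. By Lemma 9, it holds between them. For $k=1,\dots,5$, its right side is at least $0.237$, $0.350$, $0.439$, $0.516$ and $0.585$ respectively. Each of these exceeds $\mu_k/2$, so Lemma 10 excludes a maximizer in $(0,1)$. Lemma 11(3) excludes $s=0$.

Now let $k\ge6$. Lemma 10 settles the case $k\ge25$. For $6\le k\le24$, by the same lemma it suffices to show that
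$$g_k(\tfrac13)>\max\{g_k(1),\ \mu_k/2\}.\tag{8}$$
Since $0.635\cdot4^{0.416}<1.131$, Lemmas 9 and 11 give
$$g_k(\tfrac13)>0.635\,(k/6)^{0.416}\qquad(6\le k\le24).\tag{9}$$
Also $g_7(1)/g_6(1)<0.6727/0.6327<(7/6)^{0.4}$. Concavity then gives, for every integer $k\ge6$,
$$g_k(1)<0.634\,(k/6)^{0.4}.\tag{10}$$

It remains to compare (9) with $\mu_k/2$. For $k=6$, we have $\mu_6/2<0.634$. For $k\ge7$, extending the secant through $k=6$ and $k=7$ gives
$$\mu_k/2\le0.6762+0.276\log(k/7).$$
The right side of (9) is at least $0.677\,(k/7)^{0.416}\ge0.677+0.281\log(k/7)$. This proves (8). ∎

### 4.3 Finite-sample bounds

*Proof of Proposition 4.* Rescale the ratings to $[0,1]$, which divides regret by $n_r-1$. Write $n=n_d$. The last inequality is Pinsker's inequality.

**Upper bound.** Fix a state, and let $\hat d$ be greedy's choice. Put $p=\mathbb EV_B(\hat d)$ and $q=\mathbb EV_S(\hat d)$. Since $p\ge\max_dV_S(d)\ge q$, the regret is at most $p-q$.

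For $\theta\ge0$ and $x\in[0,1]$, we have $e^{\theta x}\le1+x(e^\theta-1)$. Hence
$$\mathbb E\sum_d\exp\Big(m\theta V_B(d)-m\log\big(1+V_S(d)(e^\theta-1)\big)\Big)\le n.$$
Keep only the term $d=\hat d$, and apply Jensen's inequality to the exponential and to the logarithm. This gives $\theta p-\log(1+q(e^\theta-1))\le\alpha$. The supremum of the left side over $\theta\ge0$ is $\mathrm{kl}(p,q)$. Therefore $p-q\le\Psi(\alpha)$.

**Lower bound.** Let $(p_0,q_0)$ attain $\Psi(\alpha)$, and now put $(p,q)=(1-\varepsilon)(p_0,q_0)+\varepsilon(\frac12,\frac12)$. Then $p-q=(1-\varepsilon)\Psi(\alpha)$. Joint convexity gives $\mathrm{kl}(p,q)\le(1-\varepsilon)\alpha$.

In state $S_0$, all ratings are Bernoulli($q$). State $S_d$ changes product $d$ to Bernoulli($p$). Let $T_d$ be the log-likelihood ratio of $S_d$ to $S_0$. Under $S_d$, its mean is at most $(1-\varepsilon)\log n$. The logit function is $(4/\varepsilon)$-Lipschitz on $[\varepsilon/2,1-\varepsilon/2]$, so the variance of $T_d$ is
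$$mp(1-p)(\operatorname{logit}p-\operatorname{logit}q)^2\le\frac{4m(p-q)^2}{\varepsilon^2}\le\frac{2\log n}{\varepsilon^2}.$$

Split according to whether $T_d>(1-\varepsilon/2)\log n$, and use Chebyshev's inequality. For any strategy,
$$\mathbb P[\hat d=d\mid S_d]\le\frac8{\varepsilon^4\log n}+n^{1-\varepsilon/2}\,\mathbb P[\hat d=d\mid S_0].$$
The average over $d$ is at most $8/(\varepsilon^4\log n)+n^{-\varepsilon/2}$. Each error costs $p-q$, and the bound follows. ∎

### 4.4 Greedy is asymptotically minimax only up to six products

*Proof of Theorem 1.*

**Part (b).** Equality holds by definition for $n_d\le6$, and by homogeneity for $n_r=2$, where $h=1$. In the other cases $k\ge6$ and $h\le\frac13$. Proposition 3 then gives $C\ge g_k(h)>g_k(1)=c$.

**Part (c).** Take $\varepsilon=(\log n_d)^{-1/5}$ in Proposition 4.

**Part (a).** By passing to subsequences, we may assume that $n_d$ is constant or tends to infinity.

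Suppose first that $n_d$ is constant, so that $m\to\infty$. Write $h_m$ for the value of $h$ along the sequence. We may assume that $h_m$ converges, to a limit $h\in[0,\frac13]\cup\{1\}$. The formula for $C$ is positive and continuous in $h$, and we now let $C$ denote its value at the limit.

Rescale the ratings to $[-1,1]$, which multiplies regret by $2/(n_r-1)$. In these units we must show that $\sqrt m\,\gamma(\sigma_g)\to C$ and $\sqrt m\,\gamma^*\to c$. The ratings nearest to zero are $\pm h_m$. So a rating distribution with mean $x$ satisfies
$$h_m^2-x^2\le\text{variance}\le1-x^2.\tag{11}$$

*Passing to the Gaussian game.* Take any sequence of states, and label a best product $0$. Pass to a subsequence along which the following converge:

- $V_S(0)^2$, to some $t\in[0,1]$;
- each scaled gap $\sqrt m\,(V_S(0)-V_S(d))$, to some $\Delta_d\in[0,\infty]$;
- each standard deviation, to some $\tau_d$.

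By Hoeffding's inequality, a product with scaled gap $y$ is selected with probability at most $e^{-y^2/4}$. Products with $\Delta_d=\infty$ can therefore be deleted in the limit.

For the other products, the central limit theorem for bounded triangular arrays shows that the variables $\sqrt m\,(V_B(d)-V_S(0))$ converge jointly in law to the scores $Y_d$. In the limit, all products with the highest score almost surely have the same gap. Hence
$$\sqrt m\,\bar\gamma(\sigma_g,S)\to\rho(\Delta,\tau).\tag{12}$$

*Upper bounds.* The squared mean of every retained product tends to $t$. By (11), these products have $\tau_d^2\le1-t$, and $\tau_0^2\ge(h^2-t)_+$. If $t=1$, then $\rho=0$. Otherwise, Proposition 2 and scaling give
$$\rho\le\sqrt{1-t}\,\max_{s_0\le s\le1}g_k(s),\qquad s_0=\sqrt{\frac{(h^2-t)_+}{1-t}}\le h .$$
There are three cases.

- If $h=1$, then $s_0=1$, so $\rho\le g_k(1)=C$.
- If $k\le5$, Proposition 3 gives $\rho\le g_k(1)=C$.
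- If $k\ge6$ and $h\le\frac13$, Proposition 3 gives $\rho\le g_k\big(\sqrt{(h^2-t)_+},\sqrt{1-t}\big)$. This is at most $C$ when $t\le h^2$. When $t>h^2$, it is at most $\sqrt{1-h^2}\,g_k(0)\le C$.

Thus $\limsup\sqrt m\,\gamma(\sigma_g)\le C$. Applying the case $h=1$ to the rounded strategy gives $\limsup\sqrt m\,\gamma^*\le c$.

*Lower bounds.* Let $a$ attain $g_k(1)$. Let all ratings be $\pm1$. Give one uniformly chosen product mean $a/\sqrt m$, and give the others mean $0$. The posterior probability that a product is best is ordered by its number of top ratings, so greedy is a Bayes strategy. By symmetry and (12), $\liminf\sqrt m\,\gamma^*\ge c$. This also gives the lower bound for greedy whenever $C=c$.

In the remaining case, $k\ge6$ and $h\le\frac13$. Let $t$ and $a$ attain $C$, and put $t_m=\min(t,h_m^2)$. Give the best product ratings $\pm h_m$ with mean $\sqrt{t_m}$. Give every other product ratings $\pm1$ with mean $\sqrt{t_m}-a/\sqrt m$. The limiting variances are $h^2-t$ and $1-t$. So the limit in (12) is $C$, which completes the case of constant $n_d$.

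*Many products.* Taking $q=\frac12$ in the definition of $\Psi$, together with Pinsker's inequality, shows that $\Psi(\alpha)\sim\sqrt{\alpha/2}$ as $\alpha\to0$. Fix $n_d\ge3$ and $n_r$, take $\varepsilon=(\log n_d)^{-1/5}$, and let $m\to\infty$ in Proposition 4. The case already proved gives
$$\big(1-O((\log n_d)^{-1/5})\big)\sqrt{2\log n_d}\le c(n_d)\le C(n_d,n_r)\le\sqrt{2\log n_d},$$
with an absolute implied constant. Hence, when $n_d\to\infty$ and $\log(n_d)/m\to0$, part (a) follows from part (c). ∎

### 4.5 Example: fifteen restaurants

Take $n_d=15$ and $n_r=5$. Then
$$C\ge1.3\,(1-\Phi(1.3)^{14})>0.987,$$
while (10) gives $c<0.890$. So $\gamma(\sigma_g)>1.1\,\gamma^*$ for all large $m$. Asymptotically, greedy needs over 20% more reviews than the rounded strategy to give the same guarantee.

In the asymptotically worst state, the best restaurant receives three stars from every guest. The others receive only one-star and five-star reviews, with a mean slightly below three.

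## 5 Conclusions

We determined greedy's worst-case regret to first order whenever $n_d+m\to\infty$. With at most six products, Nature gains nothing to first order from intermediate ratings, and greedy is asymptotically minimax. With seven or more products and at least three ratings, Nature hides a consistent best product among polarizing rivals. Greedy then has a strictly larger leading constant than the minimax strategy.

We have not given a convergence rate for fixed $n_d$, nor greedy's exact worst-case regret for finite $m$. Unequal numbers of observations are also not treated here.

## A Tabulated Values and Proof of Lemma 11

### A.1 Quadrature error

We use the standard analysis of the trapezoidal rule [18]. For integer $k$, the quantities $1-\bar F(a)$ and $f(a)$ are the integrals over $\mathbb R$ of the entire functions
$$u(z)=\phi(z)\Phi(a+sz)^k\qquad\text{and}\qquad u(z)=k\,\phi(z)\,\phi(a+sz)\,\Phi(a+sz)^{k-1},$$
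respectively.

We have $|\phi(x+iy)|=e^{y^2/2}\phi(x)$, and integrating in $x$ gives $|\Phi(x+iy)|\le e^{y^2/2}\Phi(x)$. So both integrands satisfy $|u(x+iy)|\le e^{Ky^2/2}u(x)$ with $K=1+ks^2$. Shifting the contour shows that $|\int u(z)e^{i\omega z}dz|\le e^{-\omega^2/(2K)}\int u$. Poisson summation then gives, for step size $\eta$,
$$\Big|\eta\sum_{j\in\mathbb Z}u(j\eta)-\int u\Big|\le2\sum_{j\ge1}e^{-2\pi^2j^2/(K\eta^2)}\int u.\tag{13}$$

### A.2 The case $s=1$

First, $g_1(1)\ge\sqrt2\cdot0.75\,(1-\Phi(0.75))>0.24$.

For $k=5,6,7$, take $a=1.4$ and $\eta=\frac12$. The relative error in (13) is below $1.1\cdot10^{-4}$.

| $z$ | $\eta\,\phi(z)$ | $\Phi(1.4+z)$ | $\phi(1.4+z)$ |
|---|---|---|---|
| −2.5 | .008764 | .135666 | .217852 |
| −2 | .026995 | .274253 | .333225 |
| −1.5 | .064759 | .460172 | .396953 |
| −1 | .120985 | .655422 | .368270 |
| −0.5 | .176033 | .815940 | .266085 |
| 0 | .199471 | .919243 | .149727 |
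| 0.5 | .176033 | .971283 | .065616 |
| 1 | .120985 | .991802 | .022395 |
| 1.5 | .064759 | .998134 | .005953 |
| 2 | .026995 | .999663 | .001232 |
| 2.5 | .008764 | .999952 | .000199 |
| 3 | .002216 | .999995 | .000025 |
| ≥ 3.5 (total) | .000512 | 1 | 0 |

Rounding and the omitted nodes contribute less than $2\cdot10^{-5}$. The sums give the following values, each with total error below $10^{-4}$.

| $k$ | $\bar F(1.4)$ | $f(1.4)$ |
|---|---|---|
| 5 | .41853 | not needed |
| 6 | .45206 | .33287 |
| 7 | .48030 | .33821 |

The lower bounds for $k=5,6$ follow from $g_k(1)\ge1.4\,\bar F(1.4)$.

For the upper bounds, put $w=af(a)/\bar F(a)$. The concave function $\log\bar F$ lies below its tangent at $a$. Therefore
$$g_k(1)\le\max_{x\ge0}\;x\,\bar F(a)\,e^{-w(x-a)/a}=a\bar F(a)\,\frac{e^{w-1}}w.$$
For $k=6$, we have $w\in[1.030,1.032]$, so $g_6(1)<0.63303\cdot1.0006<0.634$. For $k=7$, we have $w\in[0.985,0.987]$, so $g_7(1)<0.67256\cdot1.00012<0.6727$.

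### A.3 The case $s=1/3$

Take $\eta=0.9$. The weights $\eta\,\phi(j\eta)$ for $|j|=0,\dots,5$ are
$$.359048,\quad .239477,\quad .071055,\quad .009379,\quad .000551,\quad .000014,$$
and the remaining weights total less than $10^{-6}$. The required values of $\Phi$ are below, with negative arguments obtained by symmetry.

| $x$ | $\Phi(x)$ | $x$ | $\Phi(x)$ |
|---|---|---|---|
| 0.15 | .559618 | 1.65 | .950529 |
| 0.45 | .673645 | 1.95 | .974412 |
| 0.75 | .773373 | 2.25 | .987776 |
| 1.05 | .853141 | 2.55 | .994614 |
| 1.35 | .911492 | 2.85 | .997814 |

Rounding and truncation contribute less than $3\cdot10^{-5}$ to each sum.

For $k=6$ and $a=1.05$, the sum for $1-\bar F(a)$ is $0.39491$, and the relative error in (13) is below $10^{-6}$. So $\bar F(a)>0.605$, and $g_6(\frac13)>0.635$.

For $k=24$ and $a=1.35$, the sum is $0.16077$, and the relative error is below $0.0027$. So $\bar F(a)>0.8387$, and $g_{24}(\frac13)>1.131$.

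### A.4 The case $s=0$

By Lemma 9, the function $\log(1-\Phi(a)^k)$ of $(a,\log k)$ lies below its tangent plane at $(1,\log5)$. We use $\Phi(1)=0.841345$ and $\phi(1)=0.241971$, both rounded to six decimals.

At that point, $1-\Phi(1)^5<0.5785$. The partial derivative in $a$ is $-w$, with $w\in[1.047,1.049]$. The partial derivative in $\log k$ exceeds $0.62$. Hence, for $1\le k\le5$,
$$g_k(0)\le0.5785\,\frac{e^{w-1}}w\,(k/5)^{0.62}<0.58\,(k/5)^{0.62}.$$
This completes the proof of Lemma 11. ∎
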